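# When is the limiting inverse Hessian of a self-concordant barrier single-valued?

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Lu expressed optimality conditions for nonconvex conic optimization through the set $\nabla^{-2}B(x)$ of limits of the inverse Hessian of a logarithmically homogeneous self-concordant barrier $B$. We ask whether $B$ can be chosen so that this set is always a single matrix, and we answer the question completely for three classes of cones. A homogeneous cone has such a barrier if and only if it is symmetric. A strictly convex cone has one if and only if the support function of its base is asymptotically quadratic, and then the entropic barrier works. For three-dimensional cones we give an explicit necessary and sufficient condition. In particular, the exponential cone and the nonsymmetric power and $p$-norm cones have no such barrier, however large its parameter. For arbitrary cones we determine the extreme ranks in $\nabla^{-2}B(x)$, and we identify the compact feasible sets on which approximate second-order stationarity passes to the limit.

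## 1 Introduction

This paper concerns the optimality conditions of the problem
$$\min_x\{f(x): Ax=b,\ x\in\mathcal K\},\tag{1}$$
where $\mathcal K\subset\mathbb R^n$ is a proper cone (closed, convex, pointed and solid) and the feasible set $\Omega$ meets $\operatorname{int}\mathcal K$. Let $B$ be a logarithmically homogeneous self-concordant (LHSC) barrier for $\mathcal K$. He and Lu [12] introduced its *limiting inverse Hessian*
$$\nabla^{-2}B(x)=\Big\{\lim_{k\to\infty}[\nabla^2B(x_k)]^{-1}:\ x_k\in\operatorname{int}\mathcal K,\ x_k\to x\Big\},\qquad x\in\mathcal K.\tag{2}$$
They proved that this set is nonempty, and that a local minimizer $x^*$ of (1) satisfies, for every $M\in\nabla^{-2}B(x^*)$,
$$v^T\nabla^2f(x^*)v\ge0\qquad\forall v\in\operatorname{range}M\cap\ker A.\tag{3}$$

We call $B$ *extendable at $x$* if (2) is a singleton, and *extendable* if this holds at every $x\in\mathcal K$. Equivalently, the dual local norm, in which barrier methods measure stationarity, extends continuously to the closed cone. A cone has many barriers, so it is natural to ask whether the set-valued definition (2) can be avoided by a good choice. **Which cones have an extendable barrier?**

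Some cases are classical. For the orthant, the inverse Hessian of the logarithmic barrier is $\operatorname{Diag}(x)^2$, which underlies the scaled optimality conditions of [10, 19]. For a symmetric cone, the inverse Hessian of $-\ln\det x$ is the quadratic representation of $x$ [6], which is again a polynomial. Riemannian metrics on the orthant whose inverses extend continuously were studied in [16], from which we borrow the word "extendable". The boundary behavior of the variance function of an exponential family, another inverse Hessian, was studied in [15].

For general cones, the approach of [12] was carried over to nonlinear constraints in [11], while [5] works with sequential optimality conditions. We know of no earlier work on whether a given cone has an extendable barrier. A negative answer has to exclude all barriers at once, so it cannot be obtained by computing with the standard ones.

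We prove the following results.

- For every cone we find the largest and smallest rank in (2) (Theorem 1). On a compact feasible set, limits of the approximate second-order stationary points of [12] always satisfy (3) if and only if the set is stable in the sense of [20] (Theorem 2). This can fail for a $3\times3$ semidefinite constraint.
- A homogeneous cone has an extendable barrier if and only if it is stable, and if and only if it is symmetric (Theorem 3). For other characterizations of symmetric cones among homogeneous ones, see [1, 13, 21].
- A strictly convex cone has an extendable barrier if and only if its base is asymptotically quadratic. The characterization holds point by point, and the entropic barrier is extendable wherever any barrier is (Theorem 4).
- We characterize all three-dimensional cones that have an extendable barrier (Theorem 5). The property is not preserved by duality.

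For arbitrary cones of dimension at least four we obtain necessary conditions only. None of our results affects the complexity bounds of [12].

Section 2 collects known facts. Section 3 treats ranks and optimality conditions, Section 4 homogeneous cones, and Section 5 strictly convex and three-dimensional cones.

## 2 Notation and preliminaries

In this section we fix notation and recall the properties of barriers that we use.

The closed Euclidean unit ball is $\mathbb B$. For a closed convex set $G$ and $x\in G$, put
$$\mathcal M_G(x)=\{v:x\pm v\in G\},\qquad T_G(x)=\operatorname{span}\mathcal M_G(x).$$
Thus $T_G(x)$ is the subspace parallel to the minimal face containing $x$. Second differences are written
$$\Delta_v\phi(x)=\phi(x+v)-2\phi(x)+\phi(x-v).$$
For nonempty sets, $S_k\to y$ means $\sup_{y'\in S_k}\|y'-y\|\to0$. A function is $C^{2,1}$ if its second derivatives are locally Lipschitz.

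A *$\vartheta$-self-concordant barrier* for $G$ is a convex $C^3$ function $F$ on $\operatorname{int}G$ that tends to infinity at the boundary and satisfies
$$|DF(x)[v]|\le\sqrt\vartheta\,\|v\|_x,\qquad|D^3F(x)[v,v,v]|\le2\|v\|_x^3,\tag{4}$$
where $\|v\|_x^2=D^2F(x)[v,v]$. The dual norm is $\|\cdot\|_x^*$. Such a barrier for a cone is $\vartheta$-LHSC if $F(tx)=F(x)-\vartheta\ln t$ for $t>0$. We set $\kappa=\vartheta+2\sqrt\vartheta$.

**Lemma 1.** *Let $F$ be a $\vartheta$-self-concordant barrier for a set $G$ containing no line, and let $x\in\operatorname{int}G$.*

(i) $\{v:\|v\|_x\le1\}\subset\mathcal M_G(x)\subset\{v:\|v\|_x\le\kappa\}$.

(ii) *If $r=\|x'-x\|_x<1$, then $(1-r)\|v\|_x\le\|v\|_{x'}\le(1-r)^{-1}\|v\|_x$.*

(iii) *The conjugate $B^*$ of a $\vartheta$-LHSC barrier $B$ for $\mathcal K$ is a $\vartheta$-LHSC barrier for $-\mathcal K^*$. The maps $\nabla B$ and $\nabla B^*$ are mutually inverse, $\nabla^2B^*(\nabla B(x))=[\nabla^2B(x)]^{-1}$, and $\|x\|_x^2=-\langle\nabla B(x),x\rangle=\vartheta$.*

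(iv) *For suitable $c,\nu>0$, the function $c(F(x/s)-\nu\ln s)$ is an LHSC barrier for the closed cone generated by $\{1\}\times G$.*

(v) *The entropic barrier, that is, the conjugate of $\xi\mapsto\ln\int_{\mathcal K}e^{\langle\xi,x\rangle}dx$, is an $n$-LHSC barrier for $\mathcal K$.*

*Proof.* For (i) and (ii), see [17, Theorems 4.1.5, 4.1.6 and 4.2.5]. For (iii) and (iv), see [18, Sections 2.3–2.4 and Proposition 5.1.4]. For (v), see [4, Section 2.1]. ∎

We will use the following *compactness principle*. Let $F_k$ be compositions of a fixed self-concordant barrier with affine maps, and suppose that each compact subset of an open convex set $U$ lies in the domain of $F_k$ for large $k$. By Lemma 1(i) and (4), the first three derivatives of $F_k$ are locally uniformly bounded on $U$. After subtracting constants, a subsequence therefore converges locally in $C^2$ to a $C^{2,1}$ function.

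## 3 Ranges and optimality conditions

Condition (3) involves $M$ only through its range. In this section we study these ranges for an arbitrary cone.

We allow the equality constraints to be absent, in which case $\Omega=\mathcal K$. For $x\in\Omega\cap\operatorname{int}\mathcal K$, define $N(x)\succeq0$ by $N(x)^{1/2}\mathbb B=\{v\in\ker A:\|v\|_x\le1\}$. Lemma 1(i) gives
$$N(x)^{1/2}\mathbb B\subset\mathcal M_\Omega(x)\subset\kappa N(x)^{1/2}\mathbb B.\tag{5}$$
For $x\in\Omega$, let $\mathcal N(x)$ be the set of limits of $N(x_k)$ as $x_k\to x$. The map $\mathcal N$ has a closed graph, and it is locally bounded because $\mathcal K$ is pointed. When $\Omega=\mathcal K$, it equals $\nabla^{-2}B$.

**Definition 1 (stability).** Let $j_\Omega(x)=\lim_{\epsilon\downarrow0}\min\{\dim T_\Omega(x'):x'\in\Omega,\ \|x'-x\|\le\epsilon\}$. The set $\Omega$ is *stable at $x$* if $j_\Omega(x)=\dim T_\Omega(x)$, and *stable* if this holds at all of its points.

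For compact sets, stability is equivalent to openness of the midpoint map [20]. The next theorem links it to barriers.

**Theorem 1.** *Let $x\in\Omega$. Every $N\in\mathcal N(x)$ has range contained in $T_\Omega(x)$, and some $N$ has range equal to $T_\Omega(x)$. The smallest rank in $\mathcal N(x)$ is $j_\Omega(x)$. In particular, a cone with an extendable barrier is stable.*

*Proof.* Taking limits in (5) gives $N^{1/2}\mathbb B\subset\mathcal M_\Omega(x)$. If $x^0\in\Omega\cap\operatorname{int}\mathcal K$, then
$$\mathcal M_\Omega((1-\epsilon)x+\epsilon x^0)\supset(1-\epsilon)\mathcal M_\Omega(x).$$
By (5), any limit along this segment has range $T_\Omega(x)$.

Choose $x_k\to x$ with $\dim T_\Omega(x_k)=j_\Omega(x)$, and choose $N_k\in\mathcal N(x_k)$. A cluster point of $N_k$ belongs to $\mathcal N(x)$ and has rank at most $j_\Omega(x)$.

Conversely, let $x_k\to x$ and $N(x_k)\to N$. The closed convex set $G_k=\Omega\cap(x_k+\ker N)$ contains no line. Hence $x_k$ is a convex combination of at most $n+1$ extreme points of $G_k$, plus a recession direction. With $\lambda=1/(n+2)$, we can therefore write $x_k=\lambda e_k+(1-\lambda)x_k'$, where $e_k$ is extreme in $G_k$ and $x_k'\in G_k$. It follows that
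$$\lambda(e_k-x_k)\in\mathcal M_\Omega(x_k)\cap\ker N.$$
By (5), these vectors are bounded and their cluster points lie in $\operatorname{range}N\cap\ker N=\{0\}$. Thus $e_k\to x$. Extremality gives $T_\Omega(e_k)\cap\ker N=\{0\}$, so $\dim T_\Omega(e_k)\le\operatorname{rank}N$. Hence $j_\Omega(x)\le\operatorname{rank}N$. ∎

Since $T_\Omega=T_{\mathcal K}\cap\ker A$, condition (3) holds for all $M$ exactly when $\nabla^2f(x^*)$ is positive semidefinite on $T_\Omega(x^*)$. This does not depend on the barrier.

Following [12], a point $x\in\Omega\cap\operatorname{int}\mathcal K$ is an *$(\epsilon,\sqrt\epsilon)$-second-order stationary point* (SOSP) if, for some $\lambda$,
$$\nabla f(x)+A^T\lambda\in\mathcal K^*,\quad\|\nabla f(x)+A^T\lambda\|_x^*\le\epsilon,\quad N(x)^{1/2}\nabla^2f(x)N(x)^{1/2}\succeq-\sqrt\epsilon\,I.\tag{6}$$
We now determine when (6) yields (3) in the limit.

**Theorem 2.** *Let $\Omega$ be compact and $x^*\in\Omega$. The following are equivalent.*

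(i) *$\Omega$ is stable at $x^*$.*

(ii) *For every $f\in C^2(\mathbb R^n)$, if $x^*$ is a limit of $(\epsilon_k,\sqrt{\epsilon_k})$-SOSPs with $\epsilon_k\to0$, then (3) holds for all $M\in\nabla^{-2}B(x^*)$.*

*Proof.* Under (i), a cluster point of $N(x_k)$ has range $T_\Omega(x^*)$, so (ii) follows by taking limits in (6).

If (i) fails, Theorem 1 provides $x_k\to x^*$ with $N(x_k)\to N$, and a nonzero $a\in T_\Omega(x^*)\cap\ker N$. Put $f(x)=-\langle a,x-x^*\rangle^2$. Then $\nabla f(x_k)\to0$ and $N(x_k)^{1/2}\nabla^2f\,N(x_k)^{1/2}\to0$.

Compactness gives $\mathcal K\cap\ker A=\{0\}$, so $A^T\bar\lambda+\mathbb B\subset\mathcal K^*$ for some $\bar\lambda$. Take $\lambda_k=\|\nabla f(x_k)\|\bar\lambda$. Since the inverse Hessians are bounded, (6) holds at $x_k$ with some $\epsilon_k\to0$. However, $a^T\nabla^2f\,a<0$. ∎

**Remark 1.** Statement (ii) can fail even when $B$ is extendable. Take $3\times3$ matrices and
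$$\Omega=\{X\succeq0:\operatorname{tr}X=1,\ X_{13}=0\},\qquad B=-\ln\det,\qquad f(X)=-X_{12}^2.$$
With $u=(0,\cos\theta,\sin\theta)$, $w=(0,-\sin\theta,\cos\theta)$ and $\epsilon=\sin^4\theta$, let $X=\frac{1-\epsilon}2(e_1e_1^T+uu^T)+\epsilon ww^T$. Then $\nabla f(X)=0$. If $H_{13}=0$, then
$$\|H\|_X^2\ge4(e_1^THw)^2/\epsilon=4H_{12}^2/\sqrt\epsilon.$$
So $X$ is an $(\epsilon,\sqrt\epsilon)$-SOSP. As $\theta\downarrow0$ it tends to $\operatorname{Diag}(\frac12,\frac12,0)$, where (3) fails in the direction $e_1e_2^T+e_2e_1^T$.

## 4 Homogeneous cones

In this section we answer the question for cones whose automorphisms act transitively on the interior. Such a cone is *symmetric* if it is self-dual for some inner product. The faces of homogeneous cones are described in [8]; what we need is how they behave under limits.

We use Ishi's matrix realization [9, Section 3.2]. Every homogeneous cone is isomorphic to the set of positive semidefinite elements of a space of symmetric block matrices. The diagonal blocks are arbitrary multiples of the identity, and for $l>k$ the block $(l,k)$ ranges over a subspace $V_{lk}$. These subspaces satisfy
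$$V_{lk}V_{kj}\subset V_{lj},\quad V_{lj}V_{kj}^T\subset V_{lk}\quad(j<k<l),\qquad YY^T\in\mathbb RI\quad(Y\in V_{lk}).$$
If $\Gamma$ is lower triangular with blocks of the same kind and positive diagonal, then $X\mapsto\Gamma X\Gamma^T$ is an automorphism.

Put $n_{lk}=\dim V_{lk}$. By Vinberg's criterion [21], the cone is symmetric if all the $n_{lk}$ equal one positive number.

**Theorem 3.** *For a homogeneous cone $\mathcal K$, the following are equivalent:* (i) *$\mathcal K$ is symmetric;* (ii) *$\mathcal K$ has an extendable barrier;* (iii) *$\mathcal K$ is stable.*

*Proof.* Under (i), the inverse Hessian of $-\ln\det$ is a polynomial [6], so (ii) holds. Theorem 1 shows that (ii) implies (iii).

Assume (iii). Then $\dim T_{\mathcal K}(X')\le\dim T_{\mathcal K}(X)$ whenever $X'$ lies in the closure of the orbit of $X$. Let $E_k$ be the identity in block $(k,k)$, and identify $Y\in V_{lk}$ with the matrix whose only nonzero block is $Y$ in position $(l,k)$. Note that $\dim T_{\mathcal K}(E_k)=1$ and $\dim T_{\mathcal K}(cE_k+c'E_l)=2+n_{lk}$ for $c,c'>0$. Fix $j<k<l$.

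(a) *If $n_{lk}>0$, then $n_{lj}\le n_{kj}$.* Take $0\ne Y\in V_{lk}$ and $\Gamma=I-(1-\epsilon)E_k+Y$. As $\epsilon\downarrow0$, we have $\Gamma(E_j+E_k)\Gamma^T\to E_j+cE_l$ with $c>0$. Comparing dimensions gives the claim.

(b) *If $n_{kj},n_{lj}>0$, then $n_{lk}\ge\max\{n_{kj},n_{lj}\}$.* Take nonzero $Y\in V_{lj}$ and $Z\in V_{kj}$, and let $\Gamma=I-(1-\epsilon)E_j+Y+Z$. Then
$$\Gamma E_j\Gamma^T\to cE_k+c'E_l+YZ^T+ZY^T,\qquad c,c'>0.$$
The limit must span an extreme ray, so $YZ^T\ne0$. Thus the bilinear map $(Y,Z)\mapsto YZ^T\in V_{lk}$ is injective in either argument when the other is nonzero.

(c) *If $n_{kj},n_{lk}>0$, then $n_{lj}\ge\max\{n_{kj},n_{lk}\}$.* For nonzero $Y\in V_{lk}$ and $Z\in V_{kj}$, the matrix $(YZ)(YZ)^T$ is a positive multiple of $E_l$. So $YZ\ne0$, and we conclude as in (b).

Hence, if two of the three numbers are positive, all three are, and $n_{kj}\le n_{lk}\le n_{lj}\le n_{kj}$. Join $k$ and $l$ by an edge when $n_{lk}>0$. Each component of this graph is complete, and $n_{lk}$ is constant on it. The cone is the product of the cones belonging to the components. Each factor is a ray or is symmetric by Vinberg's criterion, which proves (i). ∎

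## 5 Strictly convex and three-dimensional cones

Strictly convex cones and three-dimensional cones are always stable. In this section we show that self-concordance imposes a second obstruction, and that for these cones it is the only one.

Let $n\ge3$, and choose coordinates in which
$$\mathcal K=\{t(1,y):t\ge0,\ y\in D\},$$
where $D\subset\mathbb R^{n-1}$ is compact and convex with $0\in\operatorname{int}D$. Let $h$ be the support function of $D$, and let $Q=\{h\le1\}$ be its polar. The *caps* of $D$ are
$$C(\eta,r)=\{y\in D:h(\eta)-\langle\eta,y\rangle\le r\}.$$
For $y_0\in C(\eta,0)$ and $\lambda\ge1$, they satisfy
$$C(\eta,\lambda r)\subset y_0+\lambda(C(\eta,r)-y_0),\qquad C(\eta+v,r)\subset C(\eta,r+\|v\|\operatorname{diam}D).\tag{7}$$

### 5.1 Rigidity at an extreme ray

In this subsection we derive a necessary condition that is valid for every cone. The method of taking limits of affinely rescaled convex sets goes back to Benzécri [3]; see also [2].

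Let $q(y)$ be the top left entry of $[\nabla^2B(1,y)]^{-1}$. Lemma 1(i) and (iii) give $1/\vartheta\le q\le1$. If $y^*$ is an extreme point of $D$ and $x^*=(1,y^*)$, then by Theorem 1 every matrix in $\nabla^{-2}B(x^*)$ is a multiple of $x^*x^{*T}$. Hence **$B$ is extendable at $x^*$ if and only if $q$ has a limit at $y^*$.**

Put $\Phi(s,\eta)=B^*(-s,\eta)$, which is a barrier for $\{s\ge h(\eta)\}$. To each $(s,\eta)$ with $s>h(\eta)$ associate $t>0$ and $y\in\operatorname{int}D$ by $\nabla\Phi(s,\eta)=(-t,ty)$. Each $y$ is associated with exactly one point $(1,u)$, $u\in\operatorname{int}Q$. The next lemma shows that $q$ controls $\Phi$ in the variable $s$.

**Lemma 2.** *We have $q(y)=\Phi_{ss}/\Phi_s^2$, and*
$$\frac1t=\int_{h(\eta)}^sq(y(s',\eta))\,ds',\qquad y\in C\big(\eta,\vartheta(s-h(\eta))\big).\tag{8}$$
*If $y_k\to y\in\partial D$, then the associated points $(1,u_k)$ satisfy $h(u_k)\to1$, and the cluster points of $u_k$ are outer normals at $y$.*

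*Proof.* By Lemma 1(iii) and homogeneity, $\Phi_{ss}=t^2q(y)$, so $\partial_s(1/t)=q(y)$. Since $\Phi$ is a barrier, $t\to\infty$ as $s\downarrow h(\eta)$, which gives the integral formula. Lemma 1(iii) and $q\le1$ then give $s-\langle\eta,y\rangle=\vartheta/t\le\vartheta(s-h(\eta))$. This proves (8). The last statement follows from (8) and the continuity of $u\mapsto y$ from $\operatorname{int}Q$ to $\operatorname{int}D$. ∎

For an open interval $I$, let $d_I(\tau)$ be the distance from $\tau$ to $\partial I$, with $d_{\mathbb R}=\infty$. The following lemma is the main tool of the paper.

**Lemma 3.** *Let $B$ be extendable at $(1,y^*)$, where $y^*$ is extreme. Let $m_k>0$, let $l_k$ be affine functions, and suppose that for every $\tau\in I$,*
$$\frac{h(\eta_k+\tau v_k)-l_k(\tau)}{m_k}\to\phi(\tau)\in\mathbb R,\qquad C(\eta_k+\tau v_k,m_k)\to y^*.$$
*Then $\phi$ is $C^{2,1}$ and $|\phi'''|\le12\kappa\,\phi''/d_I$ almost everywhere. In particular, if $I=\mathbb R$, then $\phi$ is a polynomial of degree at most two.*

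*Proof.* By convexity, the convergence to $\phi$ is locally uniform. Apply the compactness principle to
$$\Psi_k(\sigma,\tau)=\Phi(m_k\sigma+l_k(\tau),\eta_k+\tau v_k)$$
on $U=\{(\sigma,\tau):\tau\in I,\ \sigma>\phi(\tau)\}$, and let $\Psi$ be a limit. Let $q^*$ be the limit of $q$ at $y^*$. By (7) and (8), $-1/\partial_\sigma\Psi_k\to q^*(\sigma-\phi(\tau))$. Hence, for some function $g$,
$$\Psi(\sigma,\tau)=-\frac1{q^*}\ln(\sigma-\phi(\tau))+g(\tau).$$
Comparing two large fixed values $\sigma_1\ne\sigma_2$ shows that $(\sigma_1-\phi)/(\sigma_2-\phi)$ is locally $C^{2,1}$. So $\phi$ and $g$ are $C^{2,1}$.

Fix $\tau$ at which $\phi''$ and $g''$ are differentiable. Put $w=(\phi'(\tau),1)$ and $\lambda=1/(q^*(\sigma-\phi(\tau)))$. At $(\sigma,\tau)$, the second and third derivatives of $\Psi$ along $w$ are $\lambda\phi''+g''$ and $\lambda\phi'''+g'''$. The second inequality in (4), integrated along a line, passes to $C^2$ limits. Since $\sigma$ is arbitrary,
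$$|\lambda\phi'''+g'''|\le2(\lambda\phi''+g'')^{3/2}\qquad\forall\lambda>0.$$

Let $0<c<d_I(\tau)$. For large $\sigma$ we have $(\sigma,\tau)\pm cw\in U$, so Lemma 1(i) gives $\lambda\phi''+g''\le\kappa^2/c^2$. Letting $\lambda\downarrow0$ yields $0\le g''\le\kappa^2/c^2$ and $|g'''|\le2(g'')^{3/2}$. Therefore
$$\lambda|\phi'''|\le4(\lambda\phi''+\kappa^2/c^2)^{3/2}\qquad\forall\lambda>0.$$
If $\phi''(\tau)=0$, let $\lambda\to\infty$. Otherwise take $\lambda=\kappa^2/(c^2\phi''(\tau))$. In both cases $|\phi'''(\tau)|\le12\kappa\phi''(\tau)/c$, and we let $c\uparrow d_I(\tau)$. ∎

Rescalings of $h$ need not have finite limits. The next lemma removes that assumption by a selection argument in the spirit of Zalcman's lemma [22].

**Lemma 4.** *Let $B$ and $y^*$ be as in Lemma 3, and suppose that $C(\eta_k,\|v_k\|)\to y^*$. Then for every $\delta>0$ and all large $k$,*
$$\Delta_{v_k}h(\eta_k+v_k)\le(1+\delta)\Delta_{v_k}h(\eta_k).$$

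*Proof.* Suppose, after passing to a subsequence, that the inequality fails for all $k$. Choose integers $R_k\to\infty$ with $R_k\operatorname{diam}C(\eta_k,\|v_k\|)\to0$.

Fix $k$ and put $H(\tau)=h(\eta_k+\tau v_k)$. Call a pair of real numbers $(\tau,\ell)$ *bad* if
$$\Delta_\ell H(\tau+\ell)>(1+\delta)\Delta_\ell H(\tau)\quad\text{and}\quad\Delta_\ell H(\tau+\ell)\ge\Delta_1H(1).$$
The pair $(0,1)$ is bad. Since $H$ is Lipschitz and $\Delta_1H(1)>0$, no pair with very small $|\ell|$ is bad. So there is a largest integer $j\ge0$ admitting a bad pair with $|\ell|=2^{-j}$ and $|\tau|\le R_k(1-2^{-j})$. Fix such a pair, and put
$$m=\Delta_\ell H(\tau+\ell),\qquad b_i=\Delta_{\ell/2}H(\tau+i\ell/2).$$

For $|i|\le R_k$ we have $|\tau+i\ell/2|\le R_k(1-2^{-j-1})$. By maximality of $j$, the pairs $(\tau+i\ell/2,\pm\ell/2)$ are not bad, so $b_{i\pm1}\le\max\{m,(1+\delta)b_i\}$. Convexity gives $b_0\le\Delta_\ell H(\tau)\le m$. Hence $b_i\le(1+\delta)^{|i|}m$ for $|i|\le R_k$.

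Let $\phi_k(t)$ be $H(\tau+t\ell)/m$ minus the affine function that agrees with it at $t=0$ and $t=1/2$. The bounds on $b_i$ show that $\phi_k$ is bounded at each half-integer as $k\to\infty$. By convexity, a subsequence converges on $\mathbb R$ to some $\phi$, and
$$1=\Delta_1\phi(1)\ge(1+\delta)\Delta_1\phi(0).$$
Since $m\le\|v_k\|\operatorname{diam}D$, the cap hypothesis of Lemma 3 follows from (7) and the choice of $R_k$. Thus $\phi$ is quadratic, which contradicts the last display. ∎

**Corollary 1.** *If exposed faces of $D$ of positive dimension converge to an extreme point $y^*$, then no LHSC barrier is extendable at $(1,y^*)$.*

*Proof.* Let $C(\eta_k,0)$ be these faces, and let $w_k\ne0$ be parallel to the $k$th one. As $t\downarrow0$, the quotient $\Delta_{tw_k}h(\eta_k)/t$ has a positive limit, while $\Delta_{tw_k}h(\eta_k-tw_k)/t\to0$. Take $v_k=t_kw_k$ with $t_k$ small enough. By (7), the points $\eta_k-v_k$ then contradict Lemma 4. ∎

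### 5.2 Strictly convex cones

In this subsection we show that the condition of Lemma 4 is also sufficient at points that lie on no boundary segment. If $D$ is strictly convex, every boundary point is of this kind. Write $V(\eta,r)=\operatorname{vol}C(\eta,r)$.

**Theorem 4.** *Let $y^*\in\partial D$ lie on no segment of $\partial D$, and let $x^*=(1,y^*)$. The following are equivalent.*

(i) *Some LHSC barrier is extendable at $x^*$.*

(ii) *$D$ is* asymptotically quadratic *at $y^*$: for each nonzero outer normal $\eta^*$ at $y^*$ and each $\delta>0$,*
$$\Delta_vh(\eta+v)\le(1+\delta)\Delta_vh(\eta)\quad\text{for all }(\eta,v)\text{ near }(\eta^*,0).\tag{9}$$

(iii) *For each such $\eta^*$ and each $\lambda>0$, we have $V(\eta,\lambda r)/V(\eta,r)\to\lambda^{n/2}$ as $\eta\to\eta^*$ and $r\downarrow0$.*

(iv) *The entropic barrier satisfies $\nabla^{-2}B(x^*)=\{\frac2nx^*x^{*T}\}$.*

*Proof.* The hypothesis gives $C(\eta^*,0)=\{y^*\}$, so $C(\eta,r)\to y^*$ as $(\eta,r)\to(\eta^*,0)$. Thus (i) implies (ii) by Lemma 4. Clearly (iv) implies (i).

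*(ii) implies (iii).* The normal direction at $y^*$ is unique. Otherwise the normals at $y^*$ lying in $\partial Q$ would contain a maximal segment. For an endpoint $\eta^*$ of this segment and a short $v$ pointing outward along it, we would have $\Delta_vh(\eta^*-v)=0<\Delta_vh(\eta^*)$, contrary to (9).

Normalize $\|\eta^*\|=1$ and put $W=(\eta^*)^\perp$. By homogeneity, it suffices to treat sequences $\eta_k\to\eta^*$ in $\eta^*+W$ and $r_k\downarrow0$. Uniqueness of the normal gives $\Delta_uh(\eta^*)>0$ for $0\ne u\in W$. So the symmetric convex sets $S_k=\{u\in W:\Delta_uh(\eta_k)\le r_k\}$ shrink to $0$. By John's theorem there are invertible linear maps $J_k\to0$ of $W$ with $J_k\mathbb B\subset S_k\subset\sqrt nJ_k\mathbb B$. Pick $y_k\in C(\eta_k,0)$ and define
$$G_k(w)=\frac{h(\eta_k+J_kw)-\langle\eta_k+J_kw,y_k\rangle}{r_k},\qquad w\in W.$$

These functions are convex and nonnegative, and vanish at $0$. The sum $G_k(w)+G_k(-w)$ is at most $1$ for $\|w\|\le1$ and exceeds $1$ for $\|w\|>\sqrt n$. Applying (9) along the points $0,w,2w,\dots$ shows that $G_k$ is locally uniformly bounded.

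Pass to a subsequence with limit $G$. Using (9) in both directions gives $\Delta_wG(z+w)=\Delta_wG(z)$ for all $z,w$. The third differences of $G$ thus vanish, so $G$ is a polynomial of degree at most two. By the preceding bounds, it is a positive definite quadratic form. Consequently the conjugates satisfy $G_k^*\to G^*$ pointwise, and $G_k^*(\omega)\ge\max\{0,\|\omega\|-1\}$.

Now consider
$$\widehat D=D-\mathbb R_+\eta^*=\{y:\langle\eta,y\rangle\le h(\eta)\ \ \forall\eta\in\eta^*+W\}.$$
Since the normal is unique, $y^*-\epsilon\eta^*\in\operatorname{int}D$ for small $\epsilon>0$. Hence, for large $k$, the caps of $D$ and $\widehat D$ with direction $\eta_k$ and depth $\lambda r_k$ coincide. Let $P$ be the orthogonal projection onto $W$. In the affine coordinates
$$\zeta=\langle\eta_k,y_k-y\rangle/r_k,\qquad\omega=J_k^TP(y-y_k)/r_k,$$
this cap is $\{G_k^*(\omega)\le\zeta\le\lambda\}$. As $\dim W=n-2$, dominated convergence gives
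$$\frac{V(\eta_k,\lambda r_k)}{V(\eta_k,r_k)}\to\frac{\int_W(\lambda-G^*)_+}{\int_W(1-G^*)_+}=\lambda^{n/2}.$$

*(iii) implies (iv).* For the entropic barrier, $\Phi(s,\eta)=\ln\int_D(s-\langle\eta,y\rangle)^{-n}dy$ up to a constant. By Fubini's theorem, up to a term independent of $\sigma$,
$$\Phi(h(\eta)+\sigma r,\eta)=\ln\int_0^\infty(\sigma+\lambda)^{-n-1}\frac{V(\eta,\lambda r)}{V(\eta,r)}\,d\lambda.$$
By (7), the volume ratio is at most $\max\{1,\lambda^{n-1}\}$. As $(\eta,r)\to(\eta^*,0)$, the right side therefore converges, together with its derivatives in $\sigma$, to $-\frac n2\ln\sigma$ plus a constant. Hence $\Phi_{ss}/\Phi_s^2\to2/n$. By Lemma 2, $q(y)\to2/n$ as $y\to y^*$. ∎

**Remark 2.** (i) Condition (9) holds wherever $\partial D$ is $C^2$ with positive curvature. For planar $D$ it is a second-difference analogue, for the derivative of $h$, of the symmetry condition of Gardiner and Sullivan [7].

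(ii) Suppose that $h(\eta^*+\tau w)$ is an affine function plus $(c+o(1))|\tau|^\alpha$, with $c>0$. Then the ratio of second differences in (9), taken at $(\eta^*,\tau w)$, tends to $2^{\alpha-1}-1$. Applied in both directions, (9) forces $\alpha=2$. For the $p$-norm cone with $1<p<\infty$, a coordinate direction has $\alpha=p/(p-1)$. For the power cone $\{|x_3|\le x_1^\gamma x_2^{1-\gamma}\}$, the ray through $(0,1,0)$ has $\alpha=1/(1-\gamma)$. These cones therefore have an extendable barrier only for $p=2$ and $\gamma=1/2$, respectively.

(iii) For $F=B(1,\cdot)$, a Schur complement computation gives $1/q(y)=\vartheta-(\|\nabla F(y)\|_y^*)^2$. By Lemma 1(iv), the conditions of Theorem 4 thus hold exactly when some self-concordant barrier for $D$ has a Newton decrement that converges at $y^*$.

### 5.3 Three-dimensional cones

In this subsection $D$ is an arbitrary planar convex body. An *edge* is a maximal segment of $\partial D$. The set $\mathcal Z$ where $h$ is not differentiable consists of the origin and the outer normal rays of the edges. Put $\varrho(\eta)=\operatorname{dist}(\eta,\mathcal Z)$.

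We first record how thin caps behave near an edge.

**Lemma 5.** *Suppose that $D$ has finitely many edges. Let $\eta_k\notin\mathcal Z$ converge to $\eta^*\ne0$, from one side of $\mathbb R_+\eta^*$ if $\eta^*\in\mathcal Z$. If $0\le r_k=o(\varrho(\eta_k))$, then $C(\eta_k,r_k)\to a$, where the extreme point $a$ depends only on $\eta^*$ and the side. In particular, $\nabla h(\eta_k)\to a$.*

*Proof.* Cluster points of the caps lie in $C(\eta^*,0)$, which settles the case $\eta^*\notin\mathcal Z$. Otherwise, for large $k$, we have $\eta_k=c_k\eta^*+\varrho(\eta_k)w$ with $c_k>0$ and a fixed unit vector $w\perp\eta^*$. Let $a$ maximize $\langle w,\cdot\rangle$ on the edge $C(\eta^*,0)$. Every $y\in C(\eta_k,r_k)$ satisfies
$$r_k\ge\langle\eta_k,a-y\rangle\ge\varrho(\eta_k)\langle w,a-y\rangle,$$
so $a$ is the only cluster point. ∎

We can now state the classification.

**Theorem 5.** *A three-dimensional proper cone has an extendable barrier if and only if $D$ has finitely many edges and there is $L\ge4$ with the following property. For every $\delta>0$ there is $\epsilon>0$ such that*
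$$\Delta_vh(\eta+v)\le\Big(1+\delta+\frac{L\|v\|}{\varrho(\eta)}\Big)\Delta_vh(\eta)\quad\text{whenever }0<\|v\|\le\min\Big\{\epsilon\|\eta\|,\frac{\varrho(\eta)}L\Big\}.\tag{10}$$

*Proof of necessity.* Let $B$ be extendable. If there were infinitely many edges, some sequence of them would shrink to a point. This point would be extreme, because the extreme points of a planar convex body form a closed set. Corollary 1 excludes this.

Take $L=48\kappa$, and suppose that (10) fails for some $\delta$. Then it fails along a sequence with $\|\eta_k\|=1$, $v_k\to0$ and $\|v_k\|/\varrho(\eta_k)\to\theta\le1/L$. We may assume that $\eta_k$ converges as in Lemma 5, with associated extreme point $a$.

If $\theta=0$, then $C(\eta_k,\|v_k\|)\to a$, contradicting Lemma 4. The same argument shows that, for some $c>0$,
$$\Delta_vh(\eta+v)\le2\Delta_vh(\eta)\quad\text{whenever }\|v\|\le c\varrho(\eta).\tag{11}$$

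Now let $\theta>0$. Put $I=(-1/\theta,1/\theta)$ and $m_k=\Delta_{v_k}h(\eta_k+v_k)>0$. By Lemma 5, $\nabla h(\eta_k+\tau v_k)\to a$ locally uniformly on $I$. Hence $m_k=o(\|v_k\|)$, and Lemma 5 gives $C(\eta_k+\tau v_k,m_k)\to a$ for $\tau\in I$.

Let $\phi_k(\tau)$ be $h(\eta_k+\tau v_k)/m_k$ minus its tangent at $\tau=1$. Then $0\le\phi_k\le1$ on $[0,2]$. Applying (11) on a fine grid bounds $\phi_k$ on every compact subinterval of $I$. By Lemma 3, a subsequential limit satisfies $|\phi'''|\le24\kappa\theta\,\phi''$ on $[-1,2]$. Therefore
$$1=\Delta_1\phi(1)\le e^{24\kappa\theta}\Delta_1\phi(0)\le(1+L\theta)\Delta_1\phi(0).$$
But the failure of (10) gives $1\ge(1+\delta+L\theta)\Delta_1\phi(0)$, a contradiction. ∎

*Proof of sufficiency.* We define a nonsmooth function on $Q$, show that near the boundary it is close to self-concordant models, and smooth it to obtain $\Phi$.

**Step 1: a nonsmooth candidate.** Put $\ell_y(u)=1-\langle u,y\rangle$, so that $1-h=\min_{y\in D}\ell_y$. Each edge $[a,a']$ of $D$ corresponds to a corner $z$ of $Q$, at which $\ell_a=\ell_{a'}=0$. Let $\chi_z$ be a smooth cutoff that equals $1$ near $z$ and is supported in a small disc. Define
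$$\mu_z=\chi_z\max\{\ell_a,\ell_{a'}\}+1-\chi_z.$$
This function is Lipschitz, smooth near $\partial Q\setminus\{z\}$, and comparable to $\|u-z\|$ on $Q$. Set
$$\psi(u)=-\sum_z\ln\mu_z(u)+\Lambda\|u\|^2,\qquad\beta(u)=-\ln(1-h(u))+\psi(u).$$
Then $\beta$ is continuous on $\operatorname{int}Q$ and tends to infinity at $\partial Q$.

Every maximal segment of $\partial Q$ joins two corners. Indeed, at an endpoint $\eta\notin\mathcal Z$, a short outward $v$ along the segment would give $\Delta_vh(\eta-v)=0<\Delta_vh(\eta)$, contrary to (10). So there are finitely many such segments. On each of them, $\psi$ is the sum of the negative logarithms of the distances to the two ends and a function that is smooth on the closed segment. Fix $\Lambda$ large enough to make all these smooth functions convex.

**Step 2: local models.** A *model* is a function $\Psi(\sigma,\tau)=-\ln(\sigma-\phi(\tau))+g(\tau)$ on $U=\{\tau\in I,\ \sigma>\phi(\tau)\}$. Here $\phi$ is convex and $C^{2,1}$, it is not affine if $I=\mathbb R$, the function $g$ is smooth, and
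$$|\phi'''|\le c_0\phi''/d_I,\qquad g''\ge d_I^{-2},\qquad|g^{(j)}|\le c_0d_I^{-j}\quad(j=1,2,3).\tag{12}$$
For a direction $(\dot\sigma,\dot\tau)$, put $r=\sigma-\phi$ and
$$X=|\dot\sigma-\phi'\dot\tau|/r,\qquad Y=|\dot\tau|\sqrt{\phi''/r},\qquad Z=|\dot\tau|/d_I.$$
In that direction,
$$D^2\Psi\ge X^2+Y^2+Z^2,\quad|D\Psi|\le X+c_0Z,\quad|D^3\Psi|\le2X^3+3XY^2+c_0Y^2Z+c_0Z^3.$$
Thus a multiple of $\Psi$ satisfies (4) almost everywhere on every line, with constants depending only on $c_0$. Also, $\Psi$ tends to infinity at $\partial U$. Lemma 1(i), whose proof uses only these properties along lines, applies to this multiple.

*Claim.* There is $c_0$ such that every sequence $u_k\to\partial Q$ has a subsequence, invertible affine maps $\mathcal A_k$ and a model for which

- $\mathcal A_k^{-1}Q\to\overline U$ and $\mathcal A_k^{-1}u_k\to p\in U$;
- $\beta\circ\mathcal A_k$ converges to $\Psi$ locally uniformly on $U$, after subtracting constants.

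To prove this, put $r_k=1-h(u_k)$, $\eta_k=u_k/h(u_k)$ and $\varrho_k=\varrho(\eta_k)$. We pass to subsequences freely.

*Case 1) $\varrho_k=O(r_k)$.* Then $u_k-z=O(r_k)$ for a corner $z$, with edge $[a,a']$. The directional derivative of $h$ at $z$ is the support function of this edge, so
$$1-h(u)=\min\{\ell_a(u),\ell_{a'}(u)\}+o(\|u-z\|).$$
Let $\mathcal A_k(\sigma,\tau)$ be the point at which $\ell_a=r_k\sigma$ and $\ell_{a'}=r_k\tau$. The limit is
$$-\ln\min\{\sigma,\tau\}-\ln\max\{\sigma,\tau\}=-\ln\sigma-\ln\tau,$$
which is a model on the open quadrant.

*Case 2) $r_k=o(\varrho_k)$.* Let $v_k$ be a longest tangent vector to $\partial Q$ at $\eta_k$ with $\|v_k\|\le\varrho_k/2$ and $\Delta_{v_k}h(\eta_k)\le r_k$. Put
$$\mathcal A_k(\sigma,\tau)=(1-r_k\sigma)\eta_k+\tau v_k,\qquad\phi_k(\tau)=\frac{h(\eta_k+\tau v_k)-1}{r_k}.$$
Then $u_k=\mathcal A_k(1,0)$, $\phi_k\ge0=\phi_k(0)$ and $\Delta_1\phi_k(0)\le1$. By homogeneity,
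$$\frac{1-h(\mathcal A_k(\sigma,\tau))}{r_k}=\sigma-(1-r_k\sigma)\,\phi_k\Big(\frac\tau{1-r_k\sigma}\Big).$$
It therefore suffices to find $I,\phi,g$ satisfying (12) such that $\phi_k\to\phi$ on $I$, $\phi_k\to\infty$ outside $\overline I$, and $\psi\circ\mathcal A_k\to g$ up to constants. There are three possibilities.

*(a) $\|v_k\|=o(\varrho_k)$.* Maximality of $v_k$ gives $\Delta_1\phi_k(0)=1$. As in the proof of Theorem 4, (10) yields $\phi_k\to\tau^2/2$ on $I=\mathbb R$. The Lipschitz functions $\mu_z$ are at least of order $\varrho_k$ at $u_k$, so $g=0$.

*(b) $\|v_k\|/\varrho_k$ has a positive limit and $\varrho_k\to0$.* Then $\eta_k$ tends to a corner $z$, and we label its edge so that $\nabla h(\eta_k)\to a$. Supporting lines of $Q$ are uniformly transversal to the radii through their points of contact. So the line $\eta_k+\tau v_k$ meets $\mathbb R_+z$ at a parameter $\tau_k\to\tau^*\ne0$. Moreover, for bounded $\tau$ and large $k$,
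$$\varrho(\eta_k+\tau v_k)\ge c\|v_k\|\,|\tau-\tau_k|,$$
where $c>0$ depends only on $Q$.

Let $I$ be the open half-line with endpoint $\tau^*$ that contains $0$. At $\tau_k$ the slope of $\phi_k$ jumps by an amount of order $\|v_k\|/r_k\to\infty$, so $\phi_k\to\infty$ outside $\overline I$. By (10), $\phi_k$ is locally bounded on $I$, and with $L'=L/c$ a limit satisfies
$$\Delta_t\phi(\tau+t)\le\big(1+L'|t|/d_I(\tau)\big)\Delta_t\phi(\tau)\quad\text{for }L'|t|<d_I(\tau).$$
Mollify $\phi$ at scale $\epsilon$, and let $t\to0$ with both signs. This gives $|\phi_\epsilon'''|\le L'\phi_\epsilon''/(d_I-\epsilon)$. The integrals of $\phi_\epsilon''$ are locally bounded uniformly in $\epsilon$, and hence so are $\phi_\epsilon''$ and $\phi_\epsilon'''$. Letting $\epsilon\downarrow0$ shows that $\phi$ is $C^{2,1}$ with $|\phi'''|\le L'\phi''/d_I$.

Finally, $\ell_a\circ\mathcal A_k=o(\|v_k\|)$, while $\ell_{a'}\circ\mathcal A_k/\|v_k\|$ tends on $U$ to a positive multiple of $d_I$. Thus $g=-\ln d_I$.

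*(c) $v_k\to v\ne0$.* Then $\eta^*=\lim\eta_k$ satisfies $\Delta_vh(\eta^*)=0$, with $v$ tangent. So $\eta^*$, and $\eta_k$ for large $k$, lie inside a maximal segment of $\partial Q$. Let $I$ parametrize its relative interior by $\eta^*+\tau v$. Then $\phi=0$ on $I$, $\phi_k\to\infty$ outside $\overline I$, and $g(\tau)=\psi(\eta^*+\tau v)$. This $g$ satisfies (12) by Step 1. The claim is proved.

**Step 3: smoothing.** Fix a self-concordant barrier for $Q$, with local norms $\|\cdot\|_u$ and ellipsoids $\mathcal E(u,r)=\{u':\|u'-u\|_u\le r\}$. In the setting of the claim, the sets $\mathcal M_Q(u_k)$, read in the coordinates $(\sigma,\tau)$, converge to $\mathcal M=\mathcal M_{\overline U}(p)$. Hence $\mathcal A_k^{-1}\mathcal E(u_k,\frac12)\subset p+\frac23\mathcal M$ for large $k$.

For $p'\in p+\frac34\mathcal M$, convexity gives $\frac14\mathcal M\subset\mathcal M_{\overline U}(p')\subset2\mathcal M$. By Lemma 1(i), the Hessian of $\Psi\circ\mathcal A_k^{-1}$ is therefore comparable to $\|\cdot\|_{u_k}^2$ near $\mathcal E(u_k,\frac12)$, with constants independent of the sequence. Mollifying these functions at a vanishing scale and adding constants verifies the hypothesis of Lemma 6 in the Appendix.

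That lemma gives a function $F=\beta+\Lambda'\|u\|^2+o(1)$, a multiple of which is a self-concordant barrier for $Q$. By Lemma 1(iv), there are $c,\nu>0$ such that
$$\Phi(s,\eta)=c\big(F(\eta/s)-\nu\ln s\big)$$
is an LHSC barrier for $\{s\ge h(\eta)\}$. Let $B$ be the LHSC barrier for $\mathcal K$ with $B^*(-s,\eta)=\Phi(s,\eta)$.

**Step 4: $B$ is extendable.** Let $y_k\to y\in\partial D$ and $[\nabla^2B(1,y_k)]^{-1}\to M$. Let $(1,u_k)$ and $t_k$ be associated with $y_k$ as in Lemma 2, and put $r_k=1-h(u_k)$. For $(\sigma,\xi)$ near $0$, along a subsequence and up to constants,
$$\Phi(1+r_k\sigma,u_k+r_k\xi)\to-c\sum_i\ln\big(p_i+\sigma-\langle\xi,a_i\rangle\big),\qquad p_i>0.$$
In Case 1 this is the limit computed above, and $a_1,a_2$ are the endpoints of an edge. In Case 2 there is one term, with $p_1=1$ and the extreme point $a_1=\lim\nabla h(u_k)$. This follows from Lemma 5, since $\psi$ varies by $o(1)$ at scale $r_k$.

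By the compactness principle, the convergence holds in $C^2$. Put $x_i=(1,a_i)$. Comparing gradients and Hessians at $0$ gives
$$r_kt_k(1,y_k)\to c\sum_i\frac{x_i}{p_i},\qquad(r_kt_k)^2[\nabla^2B(1,y_k)]^{-1}\to c\sum_i\frac{x_ix_i^T}{p_i^2}.$$
Hence, for some $w_i>0$,
$$(1,y)=\sum_iw_ix_i,\qquad M=\frac1c\sum_iw_i^2x_ix_i^T.$$
Either $y$ is extreme and $w_1=1$, or $y$ lies inside an edge and the $w_i$ are its barycentric coordinates. So $M$ is determined by $y$. By homogeneity, $B$ is extendable on all of $\mathcal K$. ∎

**Remark 3.** (i) By Step 1, condition (10) forces every corner of $D$ to join two edges. The exponential cone $\operatorname{cl}\{x:x_2>0,\ x_3\ge x_2e^{x_1/x_2}\}$ has only one two-dimensional face. Yet its ray through $(-1,0,0)$ lies on both supporting planes $x_2=0$ and $x_3=0$. It therefore has no extendable barrier.

(ii) The convex hull of two unit discs, with $h(\eta)=|\eta_1|+\|\eta\|$, satisfies (10). Its polar has two corners and no edges. A cone can thus have an extendable barrier while its dual has none.

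## Appendix

### A. A patching lemma

The following Whitney-type argument was used in Step 3 above. Here $Q$ is a convex body, and $\|\cdot\|_u$ and $\mathcal E(u,r)$ come from a fixed self-concordant barrier for $Q$.

**Lemma 6.** *Let $\beta$ be continuous on $\operatorname{int}Q$ and tend to infinity at $\partial Q$. Suppose there is $c_1\ge1$ such that every sequence $u_k\to\partial Q$ has a subsequence and smooth functions $g_k$ on $\mathcal E(u_k,\frac12)$ with $\sup|g_k-\beta|\to0$ and*
$$D^2g_k[v,v]\ge\|v\|_{u_k}^2/c_1,\qquad|D^jg_k[v,\dots,v]|\le c_1\|v\|_{u_k}^j\quad(j=1,2,3).\tag{13}$$
*Then there are $\Lambda'\ge0$ and a function $F$ such that $F-\beta-\Lambda'\|u\|^2\to0$ at $\partial Q$ and a positive multiple of $F$ is a self-concordant barrier for $Q$.*

*Proof.* Choose a maximal family of points $u_i$ for which the ellipsoids $\mathcal E(u_i,\frac1{20})$ are disjoint. By Lemma 1(ii), the ellipsoids $\mathcal E(u_i,\frac14)$ cover $\operatorname{int}Q$. By comparison of volumes, the ellipsoids $\mathcal E(u_i,\frac12)$ are locally finite and have bounded overlap. So there is a smooth partition of unity $\chi_i$, supported in $\mathcal E(u_i,\frac13)$, whose first three derivatives are uniformly bounded in the local norms.

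By hypothesis, we can choose $g_i$ on $\mathcal E(u_i,\frac12)$ satisfying (13), with $\sup|g_i-\beta|\to0$ as $i\to\infty$. Put $G=\sum_i\chi_ig_i$. Then $G-\beta\to0$ at $\partial Q$.

Let $u$ lie in the supports of $\chi_i$ and $\chi_j$. On a ball of fixed local radius about $u$, the function $g_j-g_i$ has bounded third derivative, and it tends uniformly to zero as $u\to\partial Q$. By Taylor's formula, its first two derivatives at $u$ also tend to zero in the local norm. Now write
$$G=g_i+\sum_j\chi_j(g_j-g_i).$$
It follows that the first three derivatives of $G$ are bounded in the local norms, and that $D^2G(u)[v,v]\ge c\|v\|_u^2$ outside a compact subset of $\operatorname{int}Q$, for some $c>0$.

Since $Q$ is bounded, the derivatives of $\|u\|^2$ are bounded in the local norms. For large $\Lambda'$, the function $F=G+\Lambda'\|u\|^2$ therefore satisfies both kinds of bounds everywhere. It tends to infinity at $\partial Q$, and a large multiple of it satisfies (4) for some $\vartheta$. ∎
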